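# Tight Regret Bounds for Best-of-M Exploration in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

ReMax explores by sampling from the distribution that maximizes the posterior expected value of the best of $M$ draws, a Bayesian form of the max@$k$ objective. Its worst-case regret has been unknown even for Gaussian bandits, and so has the order of its regret when some arms have equal means. We settle both questions by reducing ReMax to classical expected improvement over a posterior-mean incumbent. For every fixed $M\ge2$, its regret on $K$ arms is $O(\sqrt{KT}\log(eT/K))$ beyond the initial pulls, and its worst case is exactly of order $\sqrt T\log T$ for every fixed $K\ge3$. On a fixed instance the regret is $O(\log T)$, unless the best arm is unique and the second place is tied. In that case it is $\Theta(\sqrt{T\log T}\,e^{-\Delta\sqrt{\log T}})$, where $\Delta$ is the gap between first and second place. Any fixed inflation of the posterior variance gives the minimax rate $\sqrt{KT}$. Doubling the variance is necessary and sufficient for logarithmic regret on all instances. The reduction allows correlated arms, and so also gives a regret bound for kernel bandits.

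## 1 Introduction

Objectives that reward the best of several attempts, such as pass@$k$ and max@$k$, are used to encourage exploration in reinforcement learning and in the training of language models. The stochastic bandit is the basic model in which to ask whether such an objective explores enough. A learner pulls arms $A_1,\dots,A_T$ with unknown means $\mu_1\ge\dots\ge\mu_K$. Its performance is measured by the *cumulative regret* $R_T=\mathbb E\sum_{t=1}^T(\mu_1-\mu_{A_t})$.

ReMax (Koyamada et al., 2022; Nishimori et al., 2026) turns the objective into an algorithm. In each round it finds the distribution over arms that maximizes the posterior expectation of the best of $M$ independent draws. It then pulls a single arm from that distribution. It uses no bonus and does not need the horizon.

The difficulty of the analysis is that this distribution is defined implicitly and can have small support. An arm receives weight only if its expected improvement (EI) over the other $M-1$ draws is maximal. An underestimated optimal arm can therefore have probability exactly zero, for a period that depends on all the other arms.

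Tong et al. (2026) gave the first regret analysis. For a unique best arm, their finite-time bound has leading term of order $\Delta_{\max}\varepsilon^{-3}\log(2/\varepsilon)\sqrt{(M-1)KT\log T}$, where $\varepsilon\le\min\{1,\Delta_{\min}/5\}$ and $\Delta_{\min},\Delta_{\max}$ are the extreme gaps. They point out that it does not directly convert to a distribution-independent bound. They also prove logarithmic regret when all means are distinct, and give heuristic and numerical evidence that ties slow the algorithm down. This leaves two questions. *What is the worst-case regret of ReMax, and on which instances is its regret logarithmic?*

We answer them with an idea from noisy Gaussian process optimization. Tran-The et al. (2022) analyze EI over an incumbent built from posterior means. They bound the acquisition values by the posterior standard deviations at the points actually sampled. They then convert acquisition values into regret, at a price set by how far the optimum is underestimated relative to a scale parameter $\omega$. We show that ReMax has a hidden incumbent to which this argument applies. Our contributions are as follows.

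- We prove a gap-free bound of order $\sqrt{KT}\log(eT/K)$ for ReMax, and show that the full logarithm is necessary for every fixed $K\ge3$ and $M\ge2$. Multiplying the posterior standard deviations by any fixed $\omega>1$ removes it.
- We identify the instances on which the regret is not logarithmic, and find its exact order on them for every $\omega\ge1$. Such instances exist if and only if $K\ge3$ and $\omega^2<2$.
- We extend ReMax to kernel bandits, with regret $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain.

## 2 Preliminaries

### 2.1 Assumptions

Arm $a$ gives independent $\mathcal N(\mu_a,1)$ rewards and has gap $\Delta_a=\mu_1-\mu_a$. Ties are allowed everywhere. We regard all rewards as drawn in advance into a table $\mathcal T$, and write $\hat\mu_{a,n}$ for the average of the first $n$ rewards of arm $a$. The learner's randomization is independent of $\mathcal T$.

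The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$.

### 2.2 Expected Improvement

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$, and let $\tau(z)=z\Phi(z)+\phi(z)$. The EI of a $\mathcal N(m,\sigma^2)$ variable over an incumbent $\xi$ is $\rho(m-\xi,\sigma)$, where
$$\rho(u,v)=\mathbb E(u+vZ)_+ ,$$
which equals $v\,\tau(u/v)$ for $v>0$. The function $\rho$ is nondecreasing in both arguments, and $\rho(u,v)\ge u$. We use the standard estimates $\tau(-z)\le\phi(z)/(1+z^2)$ for $z\ge0$, and $\tau(-z)\sim\phi(z)/z^2$ and $\Phi(-z)\sim\phi(z)/z$ as $z\to\infty$.

### 2.3 The Best-of-M Objective

Let $\theta=(\theta_a)$ be a Gaussian vector indexed by finitely many arms, and let $M\ge2$ be an integer. For a distribution $\pi$ on the arms, draw $I_1,\dots,I_M$ i.i.d. from $\pi$, independently of $\theta$, and set
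$$J(\pi)=\mathbb E\max_{i\le M}\theta_{I_i},\qquad W=\max_{i\le M-1}\theta_{I_i}.$$
An arm that is drawn twice has the same value both times.

## 3 The ReMax Algorithm

> **Algorithm 1: ReMax.** Input: $M\ge2$ and a scale $\omega\ge1$.
>
> Pull each arm once. For $t=K+1,K+2,\dots$:
> 1. Let $N_t(a)$ be the number of earlier pulls of arm $a$. Set $m_t(a)=\hat\mu_{a,N_t(a)}$ and $\sigma_t(a)=\omega/\sqrt{N_t(a)}$.
> 2. Choose $\pi_t\in\arg\max_\pi J(\pi)$, where the $\theta_a\sim\mathcal N(m_t(a),\sigma_t(a)^2)$ are independent.
> 3. Pull $A_t\sim\pi_t$.

The choice $\omega=1$ is the flat-prior posterior, and gives exactly the algorithm analyzed by Tong et al. (2026). All our results hold for every measurable rule for choosing among maximizers.

**Comparison with related algorithms.** The minimax regret for means in $[0,1]$ is of order $\sqrt{KT}$, and MOSS attains it (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020). Gaussian Thompson sampling loses a factor $\sqrt{\log K}$ (Agrawal and Goyal, 2017). Jin et al. (2021) remove that factor by both inflating and clipping the posterior. For ReMax, inflation alone is enough.

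### 3.1 Theoretical Results

**Theorem 1.** *For all $M\ge2$, $\omega\ge1$, $T\ge K$ and $\mu\in\mathbb R^K$,*
$$R_T\le\sum_a\Delta_a+C\omega M^{7/6}\sqrt{KT}\,\min\Big\{\log\frac{eT}K,\ \frac1{1-\omega^{-2}}\Big\},$$
*where the second entry of the minimum is $+\infty$ when $\omega=1$.*

For fixed $M$ and $\omega>1$ this is the minimax rate. At $\omega=1$ the logarithm cannot be removed.

**Theorem 2.** *Let $\omega=1$, $M\ge2$ and $K\ge3$. There is $c=c(M,K)>0$ such that, for all large $T$, the instance $\mu=(1/\log T,0,\dots,0)$ has $R_T\ge c\sqrt T\log T$. Hence*
$$\sup_{\mu\in[0,1]^K}R_T=\Theta(\sqrt T\log T).$$

The next theorem covers every fixed instance.

**Theorem 3.** *Fix $M\ge2$, $\omega\ge1$ and $\mu$. If $\omega^2<2$ and $\mu_1>\mu_2=\mu_3$, then*
$$R_T=\Theta\Big(T^{1-\omega^2/2}\,(\log T)^{\omega^2-1/2}\,e^{-\omega\Delta_2\sqrt{\log T}}\Big).$$
*In every other case $R_T=O(\log T)$. The constants depend on $M$, $\omega$ and $\mu$.*

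In particular, standard ReMax has regret $T^{1/2-o(1)}$ on the instance $(1,0,0)$, whatever the fixed value of $M$. It is therefore not uniformly good in the sense of Lai and Robbins (1985). Ties for first place, or only below second place, leave the regret logarithmic. With $\omega=\sqrt2$, the algorithm has the minimax rate and logarithmic regret on all instances.

### 3.2 The GP-ReMax Algorithm

Let $\mathcal X$ be a finite set of any size, and let $\kappa$ be a kernel with $\kappa(x,x)\le1$. Suppose the mean reward $f$ has RKHS norm at most $B$ and the noise is conditionally $R$-sub-Gaussian. Regret is now measured against $\max_x f(x)$.

Let $m_t$ and $\kappa_t$ be the Gaussian process posterior mean and covariance before round $t$, computed with noise variance $1$. Let $\gamma_t$ be the maximum of $\frac12\log\det(I+G)$ over Gram matrices $G$ of $t$ points, with repetitions allowed. In every round $t\ge1$, GP-ReMax samples from a maximizer of $J$ for
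$$\theta\sim\mathcal N(m_t,\omega_t^2\kappa_t),\qquad\omega_t=\sqrt{\gamma_{t-1}+1+\log T}.$$
This is the scale of Tran-The et al. (2022) at confidence level $1/T$. It involves neither $B$ nor $R$.

**Theorem 4.** *GP-ReMax satisfies $R_T\le2B+C_{B,R}\,M\sqrt{T\gamma_T(\gamma_T+1+\log T)}$, where $C_{B,R}$ depends only on $B$ and $R$.*

### 3.3 Proof Sketch for Theorem 1

The complete proof is in Appendix B. It has two steps, and we give the first in full here. Define the *virtual incumbent* and the largest classical EI over it by
$$\xi_t=\sum_a\pi_t(a)m_t(a),\qquad\alpha_t=\max_a\rho\big(m_t(a)-\xi_t,\sigma_t(a)\big).$$

**Upper bounding the improvement over the virtual incumbent.** The key lemma bounds the EI of every arm, including those outside the support, by the uncertainty of the arm being pulled. In Lemmas 1–3, $\theta$ is any Gaussian vector, possibly correlated, with means $m_a$ and standard deviations $\sigma_a$, and $\pi$ maximizes $J$.

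**Lemma 1.** *Let $p\in[3/2,2]$, $\xi=\sum_b\pi_bm_b$ and $\bar\sigma=(\sum_b\pi_b\sigma_b^p)^{1/p}$. For every arm $a$,*
$$\rho(m_a-\xi,\sigma_a)\le CM^{1/2+1/p}\,\bar\sigma.$$

We need two auxiliary lemmas. Inequality (1) is the balance condition of Tong et al. (2026, Proposition 1).

**Lemma 2.** *If $\pi_b>0$, then for every arm $a$,*
$$\mathbb E\max\{\theta_a,W\}\le\mathbb E\max\{\theta_b,W\}=J(\pi),\tag{1}$$
$$\mathbb E\big(\theta_a-\max\{\theta_b,W\}\big)_+\le\mathbb E(\theta_b-\theta_a)_+.\tag{2}$$

*Proof.* We have $\partial J/\partial\pi_a=M\,\mathbb E\max\{\theta_a,W\}$, and moving mass from $b$ to $a$ cannot increase $J$. This gives the inequality in (1). Its right side is therefore constant on the support, and averaging over $b\sim\pi$ identifies the constant as $J(\pi)$.

The left side of (2) equals $\mathbb E\max\{\theta_a,\theta_b,W\}-\mathbb E\max\{\theta_b,W\}$. By (1), this is at most $\mathbb E[\max\{\theta_a,\theta_b,W\}-\max\{\theta_a,W\}]\le\mathbb E(\theta_b-\theta_a)_+$. ∎

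**Lemma 3.** *For every arm $a$ and every $z\ge2$,*
$$\pi\{b:\ m_a-m_b>z(\sigma_a+\sigma_b)\}\le2e^{-z^2/(2(M-1))}.$$

*Proof.* Let $S$ be the part of this set that lies in the support, and suppose it is nonempty. For $j\in S$, the variable $Y_j=\theta_a-\theta_j$ has mean $g_j>0$ and standard deviation at most $g_j/z$. Choose $b\in S$ with the smallest such mean, and call that mean $g$. Then $\mathbb P(Y_j<g/2)\le\Phi(-1)\le1/4$ for all $j\in S$. Hence
$$F=\mathbf 1\{Y_b\ge g/2\}\sum_{j\in S}\pi_j\mathbf 1\{Y_j\ge g/2\}$$
has $\mathbb EF\ge\pi(S)/2$.

Given $\theta$, the event $\theta_a-\max\{\theta_b,W\}\ge g/2$ has probability at least $F^{M-1}$. Jensen's inequality and (2) give
$$\frac g2\Big(\frac{\pi(S)}2\Big)^{M-1}\le\mathbb E(-Y_b)_+\le\frac gz\,\tau(-z)\le\frac g2\,e^{-z^2/2}.\qquad∎$$

*Proof of Lemma 1.* Fix $a$. By Lemma 3, the function $b\mapsto(m_a-m_b)_+/(\sigma_a+\sigma_b)$, with $0/0=0$, has $L^3(\pi)$ norm at most $C\sqrt M$. Hölder's inequality with exponents $3$ and $3/2$ gives
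$$m_a-\xi\le C\sqrt M(\sigma_a+\bar\sigma).$$
This holds for every $a$, so for $I\sim\pi$,
$$(\theta_I-\xi)_+\le C\sqrt M(\sigma_I+\bar\sigma)+|\theta_I-m_I|.$$
The right side has $L^p$ norm at most $C\sqrt M\bar\sigma$. Bounding a maximum of $p$-th powers by their sum, we obtain
$$V:=\mathbb E\max_{i\le M}(\theta_{I_i}-\xi)_+\le CM^{1/2+1/p}\bar\sigma.$$
Finally, since $W\ge\theta_{I_1}$,
$$(\theta_a-\xi)_+\le\underbrace{\max\{\theta_a,W\}-\xi}_{\text{Term 1}}+\underbrace{(\xi-\theta_{I_1})_+}_{\text{Term 2}}.$$
By (1), Term 1 has expectation at most $J(\pi)-\xi\le V$. Since $\mathbb E\theta_{I_1}=\xi$, Term 2 has expectation $\mathbb E(\theta_{I_1}-\xi)_+\le V$. ∎

**Upper bounding the time for which the incumbent is low.** For $u>0$, let
$$e_a(u)=\inf_{n\ge1}\rho\big(\hat\mu_{a,n}-\mu_a+u,\ \omega/\sqrt n\big).$$
This is the smallest EI that arm $a$ can ever show over the level $\mu_a-u$. The variables $e_a(u)$ are i.i.d. over $a$, and we write $e(u)$ for a generic one. They are almost surely positive, because the terms are positive and converge to $u$. By definition,
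$$\xi_t\le\mu_a-u\quad\Longrightarrow\quad\alpha_t\ge e_a(u).\tag{3}$$
Lemma 1 limits the number of rounds in which $\alpha_t$ is large. It remains to control the lower tail of $e(u)$.

**Lemma 4.** *Let $\ell(y)=\min\{2+4\log_+(1/y),\,(1-\omega^{-2})^{-1}\}$. For all $u,y>0$,*
$$\mathbb P(e(u)<y)\le C\ell(y)\,y/u.$$

Two choices prevent further logarithmic losses. First, we apply Lemma 1 with $p<2$, which avoids the harmonic sum of posterior variances. Second, we apply (3) to arm 1 alone at a single scale, $u\asymp\Delta_2$. At larger scales, arms 1 and 2 must both be underestimated, and these events are independent.

### 3.4 Proof Sketch for Theorems 2 and 3

The upper bounds in Theorem 3 use a sharper tail estimate for fixed $u$ (Appendix C).

**Lemma 5.** *Fix $\omega\ge1$ and $0<u_0\le u_1$, and let $L(y)=\sqrt{2\log_+(1/y)}$. There is $C=C(\omega,u_0,u_1)$ such that, for $u\in[u_0,u_1]$ and $y>0$,*
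$$\mathbb P(e(u)<y)\le Cy^{\omega^2}(1+L(y))^{2\omega^2-1}e^{-\omega uL(y)}.$$

The lower bounds come from a trap. Up to time $T$, two tied arms keep offering each other an improvement of order at least $T^{-1/2}$. Once the EI of arm 1 falls below that level, it is not pulled again.

**Lemma 6.** *Suppose $\mu_1>\mu_2=\mu_3$. There are $c_0,c_1,c_2\in(0,1/2)$ and $T_0$, depending only on $M$ and $(\mu_2-\mu_a)_{a\ge3}$, with the following property. Let $T\ge T_0$, let $1\le k_0\le c_1\log T$ be an integer, and let $z>0$ solve $\phi(z)/z^2=c_0\sqrt{k_0/T}$. Then $\frac12\log T\le z^2\le\log T$, and*
$$R_T\ge c_2\Delta_2T\ \mathbb P\big(\exists k\in[k_0,2k_0]:\ \hat\mu_{1,k}\le\mu_2-\omega z/\sqrt k\big).$$

For a fixed gap, the first reward of arm 1 is the dominant way into the trap. For a gap of $1/\log T$, about $\log T$ different sample sizes each contribute a comparable probability. Appendix D gives the details.

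## 4 Related Works

ReMax was proposed for reinforcement learning by Koyamada et al. (2022) and Nishimori et al. (2026). The closest work is Tong et al. (2026), and several of our steps have precursors there besides the balance condition:

- Their saturation inequality is a version of Lemma 3 for one suboptimal arm under independent posteriors.
- Their log-count potential plays the role of our case $p=2$.
- Their logarithmic bound uses integrability of the reciprocal EI, as our Appendix C does.
- They identified the $t^{-1/2}$ mutual improvement of tied arms as an obstacle to recovery. Lemma 6 turns that observation into a lower bound.

For distinct means they also bound the leading constant, which is optimal at $M=2$. Theorem 3 does not address this constant.

Comparing the EI of the optimum with that of the sampled point goes back to Bull (2011) for exact observations, and to Wang and de Freitas (2014) for noisy ones. Tran-The et al. (2022) handled a non-monotone posterior-mean incumbent by telescoping its improvements over time. Here the balance condition replaces the telescoping and gives the bound in each round. Ryzhov (2016) and Qin et al. (2017) study classical EI for best-arm identification. Lemma 4 uses the method of mixtures (Robbins, 1970). Controlling the optimal arm uniformly over its sample size follows the analysis of MOSS.

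## 5 Conclusion

We have shown that, for fixed $K\ge3$ and $M$, ReMax has worst-case regret of order $\sqrt T\log T$. Its regret fails to be logarithmic exactly when a unique best arm is followed by a tie. Doubling the posterior variance removes both defects.

Our results assume exact maximization of $J$. We do not claim that the factor $M^{7/6}$ is sharp, or that the product $\sqrt K\log(eT/K)$ is sharp when $K$ grows with $T$.

---

# Supplementary Material

In Appendices A–D, sums and counts over $t$ range over $K<t\le T$. We use the following notation.

| Symbol | Definition |
|---|---|
| $r_t$ | $\mu_1-\sum_a\pi_t(a)\mu_a$, the instantaneous regret |
| $d_t$ | $\sum_a\pi_t(a)\lvert m_t(a)-\mu_a\rvert$, the mean estimation error |
| $Q(S,u)$ | the expected number of rounds with $\xi_t\le\min_{a\in S}\mu_a-u$ |
| $Z_n$ | $-\sqrt n(\hat\mu_{1,n}-\mu_1)$, a standard normal variable |

With this notation,
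$$R_T=\sum_a\Delta_a+\mathbb E\sum_tr_t,\qquad\xi_t\le\mu_1-r_t+d_t.\tag{4}$$

## A Auxiliary Lemmas

Given the table and the past, $A_t$ still has law $\pi_t$. So for any nonnegative $\mathcal T$-measurable array $h$,
$$\mathbb E\Big[\sum_t\sum_a\pi_t(a)h(a,N_t(a))\,\Big|\,\mathcal T\Big]=\mathbb E\Big[\sum_th(A_t,N_t(A_t))\,\Big|\,\mathcal T\Big].\tag{5}$$
Each pair $(a,n)$ occurs at most once in the sum on the right.

**Lemma 7.** *We have $\mathbb E\sum_td_t\le2\sqrt{KT}$. For $\varepsilon>0$, the expected number of rounds with $d_t>\varepsilon$ is at most $4K/\varepsilon^2$.*

*Proof.* For $s>0$, Jensen's inequality and (5) give
$$\mathbb E\sum_t(d_t-s)_+\le K\sum_{n\ge1}\frac{2\tau(-s\sqrt n)}{\sqrt n}\le\frac{4K}s\int_0^\infty\tau(-y)\,dy=\frac Ks.$$
Take $s=\sqrt{K/T}$ for the first claim and $s=\varepsilon/2$ for the second. ∎

**Lemma 8.** *For $p\in[3/2,2)$ there is $C_p\ge1$ such that $\eta_p=C_p\,\omega M^{7/6}\sqrt{K/T}$ satisfies $\mathbb E\sum_t\alpha_t\le T\eta_p$ and*
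$$Q(S,u)\le T\int_1^\infty px^{-p-1}\,\mathbb P\big(e(u)<\eta_px\big)^{|S|}\,dx.\tag{6}$$
*In addition,*
$$Q(S,u)\le C\omega^2M^2K\log(eT)\ \mathbb E\Big[\big(\max_{a\in S}e_a(u)\big)^{-2}\Big].\tag{7}$$

*Proof.* Summing arm by arm and using concavity, we have, on every run,
$$\sum_tN_t(A_t)^{-p/2}\le\frac2{2-p}K^{p/2}T^{1-p/2},\qquad\sum_tN_t(A_t)^{-1}\le K\log(eT).$$
Lemma 1 and (5) therefore give
$$\mathbb E\Big[\sum_t\alpha_t^p\,\Big|\,\mathcal T\Big]\le T\eta_p^p,\qquad\mathbb E\Big[\sum_t\alpha_t^2\,\Big|\,\mathcal T\Big]\le C\omega^2M^2K\log(eT).$$
The first claim follows by Hölder's inequality.

Let $Y=\max_{a\in S}e_a(u)$, which is $\mathcal T$-measurable. By (3), every round counted in $Q(S,u)$ has $\alpha_t\ge Y$. The bound on $\sum_t\alpha_t^2$ now gives (7). The bound on $\sum_t\alpha_t^p$ shows that the conditional expected count is at most
$$T\min\{1,(\eta_p/Y)^p\}=T\int_1^\infty px^{-p-1}\mathbf 1\{Y<\eta_px\}\,dx.$$
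Taking expectations and using the independence of the $e_a(u)$ gives (6). ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 4

We may assume $y\le u/2$, since $\ell\ge1$. Because $e(u)$ is nondecreasing in $\omega$, it is enough to treat two cases:

- (i) $\omega=1$, with $\ell=2+4\log_+(1/y)$;
- (ii) $1<\omega\le2$, with $\ell=(1-\omega^{-2})^{-1}$.

Put $\nu=1-\omega^{-2}$. The process
$$\Lambda_n=\int_0^\infty e^{\lambda\sqrt nZ_n-\lambda^2n/2}\,\frac{u\ell}{(u\ell+\lambda)^2}\,d\lambda$$
is a nonnegative martingale with mean one.

Fix $n$, put $x=u\sqrt n$, and define $z$ by $\rho(x-z,\omega)=y\sqrt n$. The $n$-th term of $e_1(u)$ is below $y$ exactly when $Z_n>z$. Since $\rho(x-z,\omega)\ge x-z$,
$$z\ge x-y\sqrt n\ge x/2.\tag{8}$$
If $Z_n>z$, restricting the integral to $\lambda\sqrt n\in[z,z+1]$ gives
$$\Lambda_n\ge e^{(z^2-1)/2}\,\frac{\ell x}{(\ell x+z+1)^2}.$$
By (8), $(w-x+z)^2\le z^2+2$ whenever $0\le w\le x+1/(z+1)$. Hence
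$$\frac{xy}u=\rho(x-z,\omega)=\int_0^\infty\frac w\omega\,\phi\Big(\frac{w-x+z}\omega\Big)dw\ge c\,e^{-z^2/(2\omega^2)}\Big(x+\frac1{z+1}\Big)^2.$$
Multiplying the last two inequalities, we find that $Z_n>z$ implies
$$\frac{\ell y}u\,\Lambda_n\ge c\left[\frac{e^{\nu z^2/4}\,\big(x+1/(z+1)\big)}{x+(z+1)/\ell}\right]^2.$$
We show that the bracket is at least $1/5$.

**Case (i).** Let $\zeta=(z-x)_+$. If $\zeta>0$, then $y\le\tau(-\zeta)\le e^{-\zeta^2/2}$. So $(\zeta+1)^2\le\ell$ in any event, and $z+1\le2\max\{x,\sqrt\ell\}$. It follows that $(z+1)/\ell$ is at most $2x$ or at most $4/(z+1)$.

**Case (ii).** Here $(z+1)^2/\ell=\nu(z+1)^2\le5\nu(1+z^2/4)\le5e^{\nu z^2/4}$.

Thus $e_1(u)<y$ implies $\sup_n\Lambda_n\ge cu/(\ell y)$. Ville's maximal inequality completes the proof. ∎

### B.2 Upper Bounding the Sum $\sum_tr_t$

Take $p=3/2$, $\eta=\eta_{3/2}$ and $\ell=\ell(\eta)$. Since $\ell(\cdot)$ is nonincreasing, Lemma 4 gives $\mathbb P(e(u)<\eta x)\le C\ell\eta x/u$ for $x\ge1$. We substitute this in (6). For two arms we first use $P^2\le P^{5/4}$, valid for any probability $P$. The result is
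$$Q(\{1\},u)\le CT\,\frac{\ell\eta}u,\qquad Q(\{1,2\},u)\le CT\min\Big\{1,\Big(\frac{\ell\eta}u\Big)^{5/4}\Big\}.\tag{9}$$
Assign each round to the first of the following cases that applies.

**Case 1: $r_t\le2d_t$.** By Lemma 7, these rounds contribute at most $4\sqrt{KT}$.

**Case 2: $\pi_t(1)\ge1/2$.** Then $|m_t(1)-\mu_1|\le2d_t$. Also $m_t(1)-\xi_t\le\alpha_t$, so (4) gives $r_t\le3d_t+\alpha_t$. By Lemmas 7 and 8, the contribution is at most $6\sqrt{KT}+T\eta$.

In the remaining rounds we have $r_t>0$, $r_t\ge\Delta_2/2$ and $\xi_t\le\mu_1-r_t/2$.

**Case 3: $r_t\le4\Delta_2$.** Then $\Delta_2>0$ and $\xi_t\le\mu_1-\Delta_2/4$. By (9), the contribution is at most $4\Delta_2\,Q(\{1\},\Delta_2/4)\le CT\ell\eta$.

**Case 4: $r_t>4\Delta_2$.** Then $\xi_t\le\mu_2-r_t/4$. Writing $r_t=\int_0^\infty\mathbf 1\{r_t>u\}\,du$ and using (9), the contribution is at most $\int_0^\infty Q(\{1,2\},u/4)\,du\le CT\ell\eta$.

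Finally, $\eta\ge\sqrt{K/T}$ implies $\ell\le2\min\{\log(eT/K),(1-\omega^{-2})^{-1}\}$. Adding the four contributions proves Theorem 1. ∎

## C Proof of the Upper Bounds in Theorem 3

### C.1 Proof of Lemma 5

Constants here depend on $\omega,u_0,u_1$. It suffices to treat small $y$, since the right side is bounded away from zero otherwise. Write $L=L(y)$, and define $\zeta_n$ by $\tau(-\zeta_n)=y\sqrt n/\omega$. The $n$-th term of $e_1(u)$ is below $y$ exactly when $Z_n>u\sqrt n+\omega\zeta_n$. Let $n_1=8\omega^2L^2/u_0^2$.

By (8), the terms with $n>n_1$ have total probability at most $\sum_{n>n_1}e^{-u_0^2n/8}\le Cy^{2\omega^2}$. This is within the claimed bound, because $y^{\omega^2}=e^{-\omega^2L^2/2}\le Ce^{-\omega uL}$.

For $n\le n_1$, the relation $\tau(-\zeta)\sim\phi(\zeta)/\zeta^2$ gives $\zeta_n^2=L^2+O(\log L)$ uniformly. Hence $|\zeta_n-L|\le1$ and $e^{-\zeta_n^2/2}\le CL^2y\sqrt n$. Therefore
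$$\Phi(-\omega\zeta_n-u\sqrt n)\le\zeta_n^{-1}e^{-\omega^2\zeta_n^2/2-\omega u\zeta_n\sqrt n}\le CL^{2\omega^2-1}y^{\omega^2}\,n^{\omega^2/2}e^{-\omega u(L-1)\sqrt n}.$$
For $L\ge2$ we have $\sum_nn^{\omega^2/2}e^{-\omega u(L-1)\sqrt n}\le Ce^{-\omega uL}$. A union bound finishes the proof. ∎

The substitution $y=e^{-L^2/2}$ shows that $\int_0^1y^{-1}(1+L(y))^je^{-sL(y)}dy<\infty$ for all $j,s>0$. Lemma 5 thus implies, for every $u>0$,
$$\mathbb E[e(u)^{-1}]<\infty,\qquad\mathbb E\big[\max\{e_1(u),e_2(u)\}^{-2}\big]<\infty,\qquad\mathbb E[e(u)^{-2}]<\infty\ \text{ if }\omega^2\ge2.\tag{10}$$

### C.2 Reduction to Lost Rounds

Constants now depend on $M,\omega,\mu$, and $T$ is large. Assume that not all means are equal. Let $\Delta$ be the smallest positive gap, and let $\delta$ be the smallest positive difference between two means.

Let $\mathcal G$ be the $\mathcal T$-measurable event that $|\hat\mu_{a,n}-\mu_a|\le2\sqrt{\log T/n}$ for all $a$ and all $n\le T$. Its complement has probability at most $K/T$ and contributes $O(1)$ regret. We work on $\mathcal G$.

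Call arm $a$ *settled* if $N_t(a)\ge n_T=\lceil C_0\log T\rceil$. Choose $C_0$ so large that settled arms have $|m_t(a)-\mu_a|\le\delta/4$ and $\sqrt{2M\log T}\,\sigma_t(a)<\delta/4$. Lemma 3 with $z=\sqrt{2M\log T}$ then gives
$$a\text{ settled}\quad\Longrightarrow\quad\pi_t\{b\text{ settled}:\mu_b<\mu_a\}\le2/T.\tag{11}$$

Let $q_t$ be the mass that $\pi_t$ gives to unsettled arms. By (5), $\mathbb E\sum_tq_t\le Kn_T$. If an optimal arm is settled, (11) gives $r_t\le\Delta_K(q_t+2/T)$, so such rounds cost $O(\log T)$ in total.

For $\varepsilon\in(0,1)$, call a round *lost* if $\mathcal G$ holds, no optimal arm is settled, $q_t\le\varepsilon$ and $d_t\le\varepsilon$. Let $H$ be the number of lost rounds. Markov's inequality and Lemma 7 give
$$R_T\le C\big(\varepsilon^{-1}\log T+\varepsilon^{-2}+\mathbb EH\big).\tag{12}$$
In a lost round $r_t\ge(1-\varepsilon)\Delta$, so by (4),
$$\xi_t\le\mu_1-u,\qquad u=\Delta-\varepsilon(1+\Delta).\tag{13}$$

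### C.3 Upper Bounding the Number of Lost Rounds

In Cases 1 and 2 we take $\varepsilon=\min\{1/4,\ \delta/(2+2\Delta_K)\}$, so that $u\ge\Delta/2$.

**Case 1: $\omega^2\ge2$ or $\mu_1=\mu_2$.** By (13), $\mathbb EH\le Q(\{1\},u)$ in the first situation and $\mathbb EH\le Q(\{1,2\},u)$ in the second. In each situation the bound is $O(\log T)$, by (7) and (10).

**Case 2: $\mu_1>\mu_2$, and either $K=2$ or $\mu_2>\mu_3$.** If arm 2 is unsettled in a lost round, then $K\ge3$ and $\xi_t\le\mu_3+\varepsilon(1+\Delta_3)\le\mu_2-\delta/2$. The expected number of such rounds is at most $Q(\{1,2\},\delta/2)=O(\log T)$.

Now take a lost round in which arm 2 is settled. By (11), $\pi_t(2)\ge1-\varepsilon-2/T\ge1/2$. Under the posterior of round $t$, (1) gives $\mathbb E(\theta_1-W)_+\le\mathbb E(\theta_2-W)_+$.

For the left side, restrict to the event that all $M-1$ draws equal 2. Since $m_t(2)\le\mu_1-\delta/2$,
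$$\mathbb E(\theta_1-W)_+\ge2^{-M}\rho\big(m_t(1)-m_t(2),\sigma_t(1)\big)\ge2^{-M}e_1(\delta/2).$$
For the right side, use $W\ge\theta_{I_1}$, the event $\mathcal G$ and (11):
$$\mathbb E(\theta_2-W)_+\le\sum_{b\ne2}\pi_t(b)\,\mathbb E(\theta_2-\theta_b)_+\le h_t:=\frac CT+C\sum_{b\text{ unsettled}}\pi_t(b)\sqrt{\frac{\log T}{N_t(b)}}.$$
By (5), $\mathbb E[\sum_th_t\mid\mathcal T]\le C+CK\sqrt{n_T\log T}\le C\log T$. Given $\mathcal T$, the expected number of these rounds is therefore at most $C\log T/e_1(\delta/2)$. By (10), its expectation is $O(\log T)$.

In Cases 1 and 2, (12) now gives $R_T=O(\log T)$.

**Case 3: $\omega^2<2$ and $\mu_1>\mu_2=\mu_3$.** Here $\Delta=\Delta_2$. Take $\varepsilon=(\log T)^{-1/2}$, fix $p$ with $\max\{\omega^2,3/2\}<p<2$, and let $\eta=\eta_p$. For $x\ge1$ we have $L(\eta)-\sqrt{2\log x}\le L(\eta x)\le L(\eta)$. So (13), (6) and Lemma 5 give
$$\mathbb EH\le CT\eta^{\omega^2}(1+L(\eta))^{2\omega^2-1}e^{-\omega uL(\eta)}\int_1^\infty x^{\omega^2-p-1}e^{\omega\Delta_2\sqrt{2\log x}}\,dx.$$
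The integral is finite because $p>\omega^2$. Moreover $\eta\asymp T^{-1/2}$, $L(\eta)=\sqrt{\log T}+o(1)$ and $uL(\eta)=\Delta_2\sqrt{\log T}+O(1)$. This gives the order stated in Theorem 3. The other terms of (12) are polylogarithmic, hence smaller. ∎

## D Proof of the Lower Bounds

### D.1 Proof of Lemma 6

Shift the means so that $\mu_2=0$, and call the arms of mean zero *tied*. Whatever the values of $c_0$ and $c_1$, the bounds on $z^2$ hold for large $T$, because $\phi(z)/z^2$ is decreasing.

**A good event for the suboptimal arms.** For $1\le n\le T$ and a constant $B_0\ge1$, set
$$\beta(n)^2=B_0+\tfrac1{16}\log\min\{n,T/n\},\qquad v(n)=\beta(n)/\sqrt n.$$
The function $v$ is decreasing, with $v(1)=\sqrt{B_0}$. Let $\mathcal H$ be the event that

- every tied arm has $|\hat\mu_{a,n}|\le v(n)$ for all $n\le T$, and
- every arm with negative mean has $\hat\mu_{a,n}\le0$ for all $n$.

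Apply the Gaussian maximal inequality on each block $2^j\le n<2^{j+1}$. A given tied arm violates its condition with probability at most
$$\sum_{j\ge0:\,2^j\le T}2e^{-B_0/4}\big(\tfrac12\min\{2^j,T2^{-j}\}\big)^{-1/64}\le Ce^{-B_0/4}.$$
Fix an absolute $B_0$ that makes this at most $1/2$. A Gaussian random walk with negative drift stays nonpositive forever with positive probability. By independence, $\mathbb P(\mathcal H)\ge p_0$ for some $p_0\in(0,1)$ that depends only on $\mu_3,\dots,\mu_K$. The event $\mathcal H$ is independent of the rewards of arm 1.

**Claim.** *On $\mathcal H$, if $N_t(1)=k\in[k_0,2k_0]$ and $m_t(1)\le-\omega z/\sqrt k$, then $\pi_t(1)=0$.*

Given the claim, on $\mathcal H$ and the event in the lemma, arm 1 is pulled at most $2k_0\le T/2$ times. This proves the lemma with $c_2=p_0/2$.

To prove the claim, divide $\theta$ by $\omega$, which leaves the maximizers of $J$ unchanged. Let $a$ be a tied arm with the fewest pulls, say $n$, and let $a'$ be another tied arm. Write
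$$v=v(n),\qquad\beta=\beta(n),\qquad\sigma=n^{-1/2},\qquad g=z/\sqrt k,\qquad s^2=1/k+1/n.$$
After rescaling, the tied arms have posterior means in $[-v,v]$ and standard deviations at most $\sigma$, with equality for $a$. Arm 1 has posterior mean at most $-g$, and all remaining arms have posterior means at most $0$. We have $g^2\ge1/(4c_1)$, and we take $c_1$ small enough that $g\ge2\sqrt{B_0}+2\ge2(v+\sigma)$.

Suppose $\pi_t(1)>0$. By (2), for $j\in\{a,a'\}$,
$$\mathbb E\big(\theta_j-\max\{\theta_1,W\}\big)_+\le\rho(v-g,s).\tag{14}$$

**Lower bounding the left side of (14).** If $\pi_t(a)\le1/2$, take $j=a$. With probability at least $2^{-(M-1)}$, none of the $M-1$ draws equals $a$. Given such draws, with probability at least $2^{-M}$, arm 1 and all drawn arms fall below their posterior means, hence below $v$. Independently, $\theta_a\ge v+\sigma$ with probability at least $\Phi(-2\beta-1)$.

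If $\pi_t(a)>1/2$, take $j=a'$. Consider the four independent events that all draws equal $a$, that $\theta_{a'}\ge-v$, that $\theta_1\le-v-\sigma$, and that $\theta_a\le-v-\sigma$. Their probabilities are at least $2^{-(M-1)}$, $1/2$, $1/2$ and $\Phi(-2\beta-1)$.

In both cases, the left side of (14) is at least $4^{-M}\sigma\,\Phi(-2\beta-1)$. Since $\Phi(-2\beta-1)\ge\phi(2\beta+2)\ge ce^{-4\beta^2}$, there is $c_3=c_3(M)\in(0,1)$ with
$$\rho(v-g,s)\ge c_3\,n^{-1/2}\min\{n,T/n\}^{-1/4}\ge c_3\max\{n^{-3/4},T^{-1/2}\}.\tag{15}$$

**Upper bounding the right side of (14).** Set $c_0=c_3/3$.

*Case 1: $n\le T^{1/32}$.* Using $g-v\ge g/2$ and $s^2\le2/\min\{k,n\}$,
$$\rho(v-g,s)\le e^{-g^2\min\{k,n\}/16}\le\max\{T^{-1/32},\,e^{-n/(64c_1)}\}.$$
For $c_1$ small enough, the second entry is below $c_3n^{-3/4}$ for every $n\ge1$. For $T$ large, so is the first, because $n^{-3/4}\ge T^{-3/128}$.

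*Case 2: $n>T^{1/32}$.* Now $v$ and $k/n$ are $O(T^{-1/100})$. So $w=(g-v)/s$ equals $z(1-O(T^{-1/100}))$, and $s=(1+o(1))k^{-1/2}$. For large $T$,
$$\rho(v-g,s)\le\frac{s\,\phi(w)}{w^2}\le\frac{2\phi(z)}{z^2\sqrt{k_0}}=\frac{2c_0}{\sqrt T}<\frac{c_3}{\sqrt T}.$$

Both cases contradict (15), which proves the claim. ∎

### D.2 The Lower Bound in Theorem 3

Constants here depend on $M,\omega,\mu$. Apply Lemma 6 with $k_0=1$, and keep only the event for $k=1$. Its probability is
$$\Phi(-\omega z-\Delta_2)\ge cz^{-1}e^{-\omega^2z^2/2}e^{-\omega\Delta_2z}\ge cz^{2\omega^2-1}T^{-\omega^2/2}e^{-\omega\Delta_2\sqrt{\log T}}.$$
The second inequality uses the equation defining $z$ and the bound $z\le\sqrt{\log T}$. Since $z^2\ge\frac12\log T$, multiplying by $c_2\Delta_2T$ gives the stated order. ∎

### D.3 Proof of Theorem 2

Constants here depend on $M$ and $K$. Those of Lemma 6 do not depend on $\Delta_2$, so we may take $\Delta_2=1/\log T$ and $k_0=\lfloor c_1\log T\rfloor$. Let $z'=z+\Delta_2\sqrt{2k_0}$, which is at most $z+1/z$.

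Let $U$ count the integers $k\in[k_0,2k_0]$ with $Z_k\ge z'$. If $U>0$, the event in Lemma 6 occurs. The first moment satisfies
$$\mathbb EU\ge k_0\,\Phi(-z')\ge ck_0\,\frac{\phi(z)}z=c\,c_0\,k_0z\sqrt{k_0/T}\ge\frac{c\log^2T}{\sqrt T}.$$

For $k_0\le k<k+j\le2k_0$, the correlation of $Z_k$ and $Z_{k+j}$ is $\varrho=\sqrt{k/(k+j)}$, and
$$\frac2{1+\varrho}=1+\frac{1-\varrho^2}{(1+\varrho)^2}\ge1+\frac j{8k_0}.$$
The function $\Phi(-x)e^{x^2/2}$ is decreasing, and $z^2\ge k_0$. Considering the sum $Z_k+Z_{k+j}$, we get
$$\mathbb P(Z_k\ge z',\,Z_{k+j}\ge z')\le\Phi\big(-z'\sqrt{2/(1+\varrho)}\big)\le\Phi(-z')\,e^{-j/16}.$$
Hence $\mathbb EU^2\le C\,\mathbb EU$, and the Cauchy–Schwarz inequality gives
$$\mathbb P(U>0)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge\frac{c\log^2T}{\sqrt T}.$$
Lemma 6 now yields $R_T\ge c\sqrt T\log T$. The matching upper bound is Theorem 1. ∎

## E Proof of Theorem 4

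Since $\mathcal X$ is finite, this is a finite-dimensional linear bandit. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$, for all $t$ and $x$,
$$|f(x)-m_t(x)|\le\Big(B+R\sqrt{2(\gamma_{t-1}+\log T)}\Big)\sqrt{\kappa_t(x,x)}\le z_0\,\omega_t\sqrt{\kappa_t(x,x)},$$
where $z_0=B+\sqrt2R$. The complementary event contributes at most $2B$ to the regret, because $|f|\le B$.

Let $x^*$ maximize $f$, and put $\xi_t=\sum_x\pi_t(x)m_t(x)$ and $s_t^2=\sum_x\pi_t(x)\kappa_t(x,x)$. On the confidence event, $\theta_{x^*}\ge f(x^*)$ has posterior probability at least $\Phi(-z_0)$. Lemma 1 with $p=2$ therefore gives
$$\Phi(-z_0)\big(f(x^*)-\xi_t\big)\le\rho\Big(m_t(x^*)-\xi_t,\ \omega_t\sqrt{\kappa_t(x^*,x^*)}\Big)\le CM\omega_ts_t.$$
On the same event, $\xi_t-\sum_x\pi_t(x)f(x)\le z_0\omega_ts_t$. The instantaneous regret is thus at most $(CM/\Phi(-z_0)+z_0)\,\omega_Ts_t$.

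Finally, $\sum_t\log(1+\kappa_t(A_t,A_t))\le2\gamma_T$ (Srinivas et al., 2010), and $x\le\frac32\log(1+x)$ on $[0,1]$. So
$$\mathbb E\sum_{t=1}^Ts_t^2=\mathbb E\sum_{t=1}^T\kappa_t(A_t,A_t)\le3\gamma_T.$$
The Cauchy–Schwarz inequality gives $\mathbb E\sum_ts_t\le\sqrt{3T\gamma_T}$, which proves the theorem. ∎
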